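# Secure Coded Regression Without an Honest Majority Is as Hard as Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure coded regression aims to hand a least squares problem to untrusted and possibly straggling servers, at a nearly linear cost to the owner of the data. Suppose that $q$ servers respond and any $T$ of them may collude. We prove that if $q\le 2T$, every information-theoretically secure scheme that returns the exact normal equations leaves the owner with a constant fraction of the multiplications needed to form them alone. Similarly, $t$ steps of steepest descent cost at least a constant fraction of multiplying the data by $t$ vectors. The bounds hold for nonlinear, interactive schemes in real arithmetic, and the threshold is sharp. Asymptotically cheaper schemes for the normal equations, including those based on orthonormal encodings, leak almost all the degrees of freedom of the data. When all servers may collude, even the solution vector alone costs a matrix multiplication, for arithmetic schemes with a bounded number of rounds.

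## I. Introduction

In *coded computing* (CC), a central server distributes a computation among servers, some of which are slow and some of which are curious [2], [3], [4]. This is worthwhile only if encoding and decoding are cheaper than the computation itself. For linear regression with a data matrix $A\in\mathbb R^{N\times d}$, Charalambides, Mahdavifar, Pilanci and Hero [1] proposed to distribute the rows of $\Pi A$, for a secret orthonormal matrix $\Pi$. They sought three properties:

(I) accuracy in the presence of stragglers,

(II) security of the data,

(III) efficiency, including an encoding in $O(Nd\log N)$ operations.

In their work, an unstructured $\Pi$ gives Shannon secrecy for a finite message space, up to the Gram matrix $A^TA$, but is slow to apply. A Hadamard-based $\Pi$ is fast, but does not give Shannon secrecy. They ask whether other structured matrices meet their requirements, and whether fast algorithms such as Strassen's could supply suitable projections.

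We study the underlying question: when can *any* information-theoretically secure scheme save the central server work? The classical impossibility of secure computation without an honest majority [5], [6] does not answer it. The central server is trusted and holds all the data, so it can always finish the task alone. What is needed is a lower bound on its share of the computation.

We allow the servers unlimited computation, communication and interaction, and charge the central server only for nonlinear operations. Our results are as follows.

1. **Cost.** If half of the responsive servers may collude, the central server must pay for a matrix multiplication (Theorem 2). This holds for the normal equations and for the iterates of steepest descent, even if the Gram matrix may be revealed. With an honest majority, it needs no nonlinear operations.
2. **Leakage.** In a scheme for $A^TA$ that is asymptotically cheaper than matrix multiplication, the leakages to any two complementary coalitions add up to almost the whole data set (Theorem 3). In particular, such an orthonormal encoder hides only a vanishing fraction of the data, even if its key is generated for free.
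3. **Full collusion.** If all servers may collude, they save at most a factor $\binom k2$ on any polynomial map of degree $k$ (Theorem 4). For arithmetic schemes with a bounded number of rounds, returning only the least squares solution also costs a matrix multiplication (Theorem 5).

The main idea is to differentiate the scheme. If a change of the data is hidden from a coalition, it can be compensated by a change of the random coins that leaves the coalition's view fixed. We take one such direction for each of two coalitions and form the mixed second derivative. Every nonlinear step of a server drops out, so the second derivative of the task must come from the central server alone.

There is related work in several areas. Jia and Jafar [7] questioned the benefit of secure offloading, and D'Oliveira *et al.* [8] exhibited a speedup when many servers are available. Cadambe *et al.* [9] determined privacy-accuracy trade-offs without an honest majority, for additive-noise encoders and affine decoders. Cohen, D'Oliveira and Sprintson [10] study low-rank masks for a single server. These works concern particular families of schemes. To the best of our knowledge, no matrix multiplication lower bound on the central server was known for general schemes. Under the learning parity with noise assumption, by contrast, a single server suffices for an almost linear client cost [11], [12].

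Our proofs build on several earlier ideas. Abadi, Feigenbaum and Kilian [13] fix a transcript to remove an oracle. Applebaum, Avron and Brzuska [14] introduced an arithmetic model of cryptography, and used derivatives to prove communication bounds in it. Truncating Taylor series is Strassen's technique [15]. The use of Borel's fixed point theorem for border rank follows Landsberg and Michałek [16]. Lemma 4 adapts a degeneration of Andrews and Forbes [17], which Andrews [18] connected to matrix multiplication.

Our bounds concern exact outputs, over the reals or over large prime fields. They apply to the encoders of [1], which determine the normal equations exactly. They do not rule out computational security, schemes that are only approximate, or savings specific to data of a fixed precision.

Section II sets up the model. Section III gives the general rank bound, and Section IV applies it to regression. Section V treats leakage and orthonormal encoders, Section VI treats full collusion, and Section VII concludes. Appendix A covers other tasks and finite fields. The remaining appendices contain the proofs.

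## II. Coded Linear Regression

### A. Least Squares and Steepest Descent

Let $A\in\mathbb R^{N\times d}$, $b\in\mathbb R^N$ and $M=[A\ \ b]$. The solution $x^\star=A^\dagger b$ satisfies the normal equations $Gx=c$, where $G=A^TA$ and $c=A^Tb$. Steepest descent (SD) with fixed nonzero step-sizes $\xi_j$ computes
$$x^{[0]}=0,\qquad x^{[j+1]}=x^{[j]}-2\xi_j\big(Gx^{[j]}-c\big).\tag{1}$$
In gradient coding [2], the central server recovers each gradient, and therefore each iterate.

More generally, a *task* is a real-analytic map $f$ on a bounded open set $\Omega\subset\mathbb R^n$. The input $a\in\Omega$ is random, with a bounded density.

### B. Stragglers and the Model of Computation

There are a central server and $m$ other servers. Each party owns write-once real registers. Initially the central server holds $a$.

**Definition 1.** A *scheme* executes instructions of the following kinds.

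- A party stores a fresh independent *coin*, drawn from a prescribed density on $\mathbb R$.
- A party sends a copy of one of its registers to any other party.
- One of the $m$ servers stores the value of a real-analytic function of any number of its registers.
- The central server stores an affine combination of its registers.
- The central server stores the value of a real-analytic function of two of its registers. We call this a *gate*.

Each function is defined on an open set and is applied only there. The next instruction is selected from a countable list, by a Borel rule that may inspect the entire history. Almost surely the scheme halts and names some central registers as its output. Its *cost* $\mu$ is the maximum number of gates executed. Its *error* $p_{\rm err}$ is the probability that the output differs from $f(a)$.

Thus comparisons, rounding, random signs, random permutations and all fixed linear codes are free. A multiplication, division or square root at the central server costs one.

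A scheme that tolerates $s$ stragglers must in particular work when a fixed set of $s$ servers never responds. We always consider such a run, and disregard all but the $q=m-s$ responsive servers. If $q\le2T$, two coalitions of size at most $T$ cover them.

### C. Security and Leakage

The *view* $V_{\mathcal T}$ of a coalition $\mathcal T$ consists of the lists of register contents of its members. As in [1], we may allow some side information $\ell(a)$ to be revealed. Here $\ell:\Omega\to\mathbb R^e$ is an analytic submersion with $e<n$, and $e=0$ means that there is no side information.

**Definition 2.** A scheme is *$\delta$-secure against $\mathcal T$ given $\ell$* if there is a random variable $V'$, conditionally independent of $a$ given $\ell(a)$, such that $(a,V_{\mathcal T})$ and $(a,V')$ are within total variation distance $\delta$.

Shannon secrecy is the case $\delta=0$. To measure partial leakage, we use a version of Rényi's information dimension [19].

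**Definition 3.** Let $[a]_\eta$ be $a$ rounded to the grid $\eta\mathbb Z^n$. The *leakage* to $\mathcal T$ is
$$\Lambda_{\mathcal T}=\liminf_{\eta\to0}\frac{I([a]_\eta;V_{\mathcal T})}{\log(1/\eta)}.$$

For a uniform input on a cube, revealing $k$ entries gives leakage $k$. A view with finite mutual information has leakage zero.

### D. Rank and Border Rank

The *rank* $R(\beta)$ of a real bilinear map $\beta(u,w)$ is the least number of products $\lambda(u)\lambda'(w)$ of linear forms whose span contains every coordinate of $\beta$. Its *border rank* $\underline R(\beta)\le R(\beta)$ is taken over $\mathbb C$. We identify bilinear maps with trilinear forms, and write $\langle k,l,h\rangle$ for the product of a $k\times l$ and an $l\times h$ matrix.

We use the following standard facts [20]. Neither rank increases under linear substitutions in the arguments or linear maps of the output. The tensors of border rank at most $\varrho$ form a Zariski closed cone. Finally, $\underline R\langle d,d,d\rangle\ge d^{\omega}$, where $\omega$ is the exponent of matrix multiplication.

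We also use *Borel's fixed point theorem* [21]: a connected solvable linear algebraic group acting algebraically on a nonempty complex projective variety has a fixed point.

## III. Hidden Subspaces and Tensor Rank

A *branch* is a finite sequence of instructions that a complete run may follow. Along a fixed branch, every register is an analytic function of $z=(a,\gamma)$ on an open set, where $\gamma$ lists the coins of all parties. Let $\nu_{\mathcal T}(z)$ be the view of $\mathcal T$ as such a function.

**Definition 4.** The *hidden subspace* of $\mathcal T$ in a run is
$$H_{\mathcal T}=\big\{u\in\mathbb R^n:\ D\nu_{\mathcal T}(z)[(u,\dot\gamma)]=0\text{ for some }\dot\gamma\big\}.$$

The next lemma turns correctness and security into statements about a single run.

**Lemma 1.** For every scheme and coalition $\mathcal T$:

(a) Almost surely, $D\nu_{\mathcal T}$ has constant rank near $z$, and if the output is correct then the output function of the branch equals $f$ near $z$.

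(b) If the scheme is $\delta$-secure against $\mathcal T$ given $\ell$, then $H_{\mathcal T}\supseteq\ker D\ell(a)$ with probability at least $1-\delta$.

(c) $\Lambda_{\mathcal T}\ge n-\mathbb E[\dim H_{\mathcal T}]$.

**Theorem 1.** Let $\mathcal T_1,\mathcal T_2$ cover the responsive servers. Consider a run whose output function equals $f$ near $z$, with hidden subspaces $H_1,H_2$. Then
$$R\Big(D^2f(a)\big|_{H_1\times H_2}\Big)\le2\mu .$$

The proof applies the chain rule along the branch. The servers may combine existing second derivatives linearly, but only a gate can create a new one.

## IV. The Cost of Secure Regression

Let $d\ge2$ and $N\ge2d+2$, and let $\Omega$ consist of matrices $M$ of full column rank. The Gram matrix $M^TM$ is then a submersion into the symmetric matrices. We allow it to be revealed, which only makes the lower bound stronger.

**Theorem 2.** Suppose that coalitions $\mathcal T_1,\mathcal T_2$ cover the responsive servers, that the scheme is $\delta_i$-secure against $\mathcal T_i$ given $M^TM$, and that $p_{\rm err}+\delta_1+\delta_2<1$.

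(a) If the task is to compute $A^TA$, then $\mu\ge\frac1{24}R\langle d,N,d\rangle$.

(b) If the task is to compute the SD iterates $x^{[1]},\dots,x^{[t+1]}$, where $1\le t\le d/2$, then $\mu\ge\frac18R\langle d,N,t\rangle$.

In particular, these bounds hold when $q\le2T$, the error is at most $1/4$, and the scheme is $1/4$-secure against every coalition of at most $T$ servers.

Without any servers, $R\langle d,N,d\rangle$ multiplications suffice for $A^TA$. Part (a) is therefore tight up to a constant for all admissible $N$ and $d$, whatever the value of $\omega$. Part (b) concerns a single SD trajectory, so it does not require the scheme to answer arbitrary gradient queries.

For the proof, we perturb $A$ orthogonally to the column space of $M$. This does not change the Gram matrix to first order, and its second-order effect is a matrix product.

The threshold $2T$ is sharp, by the standard polynomial sharing of [5], used over the reals as in [22].

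**Proposition 1.** If $q\ge2T+1$, then for every $\delta>0$ both tasks have a scheme with $\mu=0$ and $p_{\rm err}=0$ that is $\delta$-secure against any $T$ servers, with no side information. The central server uses $O(mT(N+t)d)$ additions and multiplications by constants.

## V. Leakage of Cheap Schemes and Orthonormal Encoders

One might hope to keep a fast encoder by accepting some leakage. The following lemma shows that the second derivative of $A^TA$ remains hard on any two sufficiently large subspaces. For $0<\epsilon<1$, put
$$\varrho_\epsilon=\underline R\big\langle\lfloor\epsilon d/4\rfloor,\lceil\epsilon N/2\rceil,\lfloor\epsilon d/4\rfloor\big\rangle .$$
If $\epsilon d\ge4$, splitting into blocks gives $\varrho_\epsilon=\Omega(\epsilon^3)\cdot\underline R\langle d,N,d\rangle$.

**Lemma 2.** Let $H_1,H_2\subseteq\mathbb R^{N\times d}$ be subspaces with $\dim H_1+\dim H_2\ge(1+\epsilon)Nd$. Then $(U,W)\mapsto U^TW+W^TU$ has border rank at least $\varrho_\epsilon$ on $H_1\times H_2$.

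**Theorem 3.** Suppose that a scheme with input $A$ computes $A^TA$ at cost $\mu<\varrho_\epsilon/2$. Then any two coalitions that cover the responsive servers satisfy
$$\Lambda_{\mathcal T_1}+\Lambda_{\mathcal T_2}\ \ge\ (1-\epsilon)(1-p_{\rm err})\,Nd .$$

Splitting the rows of a uniformly distributed $A$ between two servers in the clear has cost zero and total leakage $Nd$. By Theorem 3, no error-free scheme of cost $o(\underline R\langle d,N,d\rangle)$ improves on this total by a constant fraction as $d\to\infty$.

We now return to the encoders of [1]. A *Gram-preserving encoder* receives $M$ and a key, and uses $\mu$ gates to output $\tilde M$ with $\tilde M^T\tilde M=M^TM$. The key is independent of $M$, and is generated at no cost by any computation allowed to a server. This includes $\tilde M=\Pi M$ for a Haar matrix, a Kronecker product, or a product of plane rotations. It also includes nonlinear encoders.

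**Corollary 1.** In the setting of Section IV, consider a Gram-preserving encoder and an observer of $\tilde M$.

(a) If the encoder is $\delta$-secure given $M^TM$ for some $\delta<1$, then $\mu\ge\frac1{24}R\langle d,N,d\rangle$.

(b) If $\mu<\varrho_\epsilon/2$, then the leakage is at least $(1-\epsilon)N(d+1)$.

This answers the information-theoretic form of the questions in [1]. A secure encoder with $O(Nd\log N)$ operations for $N=2d+2$ would prove that $\omega=2$. Conversely, fast matrix multiplication does give a secure encoder. Factor $M^TM=C^TC$ by Cholesky's method and output $PC$, where the key $P$ is a uniformly random $N\times(d+1)$ matrix with orthonormal columns. This takes two matrix products and one factorization, but it forms the normal equations on the way.

## VI. Fully Colluding Servers

In this section the gates are multiplications and divisions, and $\nu$ is the joint view of all responsive servers.

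### A. Removing the Servers

Suppose that $D\nu$ has constant rank near $z_0$, and that $\partial\nu/\partial\gamma$ attains this rank at $z_0$. Choose a nonsingular submatrix $\partial\nu_I/\partial\gamma_J$ of that size. Then $(a,\nu_I,\gamma_{J^c})$ are analytic coordinates near $z_0$, in which $\nu$ depends only on $\nu_I$. We call them *adapted coordinates*.

At a point of such a chart, let $[y]_j$ be the degree-$j$ Taylor term of a register $y$ with respect to $a$, with the other adapted coordinates held fixed. Associate the pair $(y',y'')$ with a gate $y=y'y''$, and the pair $(y,y'')$ with a gate $y=y'/y''$.

**Lemma 3.** Consider a branch, or an initial segment of one, at a point of an adapted chart where all its instructions are defined. For $j\ge2$ and every register $y$, the term $[y]_j$ lies in
$$\mathcal P_j=\operatorname{span}\big\{[\alpha]_i[\beta]_{j-i}:\ 0<i<j,\ (\alpha,\beta)\text{ is the pair of a gate}\big\}.$$

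**Theorem 4.** Let $f$ be a polynomial map of degree $k\ge2$. Suppose that a scheme for $f$ is $\delta$-secure against all responsive servers together, with no side information, and that $p_{\rm err}+\delta<1$. Then $f$ can be computed without servers or coins, using $\binom k2\mu$ multiplications and free affine operations.

For a quadratic map such as the normal equations, the servers therefore save no multiplications at all.

### B. Computing Only the Solution

The central server may want only $x^\star$. The preceding arguments do not settle this case, because the low-order derivatives of $A^{-1}b$ involve only matrix-vector products. We instead use the behavior of a scheme near matrices of low rank.

Call a scheme *arithmetic* if it takes a bounded number of steps, all parties compute only with field operations, and it branches only by testing whether a register is zero. Every divisor is tested before use. A *phase* is a maximal stretch of steps that involve only the central server. Let $\kappa\ge1$ bound the number of phases that contain a test.

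A one-round scheme has $\kappa\le2$. A scheme whose central server tests and divides only in its final decoding has $\kappa=1$, for any number of rounds.

**Theorem 5.** Let $N\ge d$, and consider an arithmetic scheme defined on all inputs $(A,b)$ in a ball around the origin. Suppose that:

1. it outputs $A^\dagger b$ with positive probability whenever $A$ has full column rank;
2. for any two inputs, the joint views of the responsive servers are at total variation distance less than $1$.

Then, with $d'=\lfloor d/(3\kappa)\rfloor$,
$$5\mu+1\ \ge\ \underline R\langle d',d',d'\rangle\ \ge\ (d')^{\omega}.$$

Note that security is required for rank-deficient data as well. The solution has a pole at singular matrices, so some party must divide by a quantity that vanishes there. Security forces the central server to detect such a degeneracy before any other server does. We then show that the logarithm of a suitable quantity has a cheap third derivative, and apply the following lemma.

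**Lemma 4.** Let $\Phi\not\equiv0$ be analytic on a ball around $0\in\mathbb R^{l\times l}$, and suppose that it vanishes on all matrices of rank less than $h$, where $1\le h\le l$. If $\underline R(D^3\log|\Phi|)\le\varrho$ wherever $\Phi\ne0$, then $\varrho\ge\underline R\langle h',h',h'\rangle$ for $h'=\lfloor h/3\rfloor$.

Andrews [18] proves a similar bound for circuits that compute a polynomial vanishing on low-rank matrices. Here no such circuit is available, since fixing the view makes the coins implicit functions of the data.

## VII. Concluding Remarks and Future Work

For exact and information-theoretically secure regression, an honest majority among the responsive servers determines whether the normal equations can be offloaded. With it, the central server only encodes and decodes linearly. Without it, the central server either pays for a matrix multiplication or leaks, in total, about as much as an uncoded partition of the data.

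Three questions remain open. The first is whether Theorem 5 holds for all $q\le2T$ and without dependence on $\kappa$. The second is whether it holds when security is required only for well-conditioned data. The third is to extend the cost-leakage trade-off to approximate outputs, which would connect it with the privacy-accuracy bounds of [9].

## Appendix A: Other Distributed Tasks and Finite Fields

**Corollary 2.** Suppose that two coalitions cover the responsive servers, that the scheme is $\delta_i$-secure against them with no side information, and that $p_{\rm err}+\delta_1+\delta_2<1$. If $f$ is bilinear, then $\mu\ge R(f)/2$. If $f$ inverts a $d\times d$ matrix, then $\mu\ge\frac12R\langle d',d',d'\rangle$ for $d'=\lfloor d/3\rfloor$.

Thus secure distributed matrix multiplication with $q\le2T$ saves at most a factor of two.

*Proof.* By Lemma 1 and Theorem 1, $R(D^2f(a))\le2\mu$ for some $a$. For bilinear $f$, we have $D^2f[(u,0),(0,w)]=f(u,w)$. For inversion, $D^2f(A)[AU,AW]=(UW+WU)A^{-1}$. Take three disjoint index blocks of size $d'$, and support $U$ on block $(1,2)$ and $W$ on block $(2,3)$. Then $WU=0$, and $UW$ is an arbitrary $d'\times d'$ product. ∎

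**Proposition 2.** Fix an arithmetic scheme with rational constants, which may also branch on fair random bits, for a task given by rational functions over $\mathbb Q$. Run it over $\mathbb F_p$ with uniform inputs and coins. Suppose that for infinitely many primes $p$ it satisfies the error and security hypotheses of Theorem 2, Theorem 4 or Corollary 2, with fixed parameters and no side information. Then the corresponding bound on $\mu$ holds.

*Proof.* Fix the random bits and run the scheme symbolically over $\mathbb Q(a,\gamma)$. This gives finitely many branches. By the Schwartz-Zippel lemma, the run over $\mathbb F_p$ follows the branch of its bits except with probability $O(1/p)$. A branch whose output is not identically $f$ errs with probability $1-O(1/p)$. Such branches therefore have total probability at most $p_{\rm err}$.

Call a branch *leaky* for $\mathcal T$ if the entries of $a$ are algebraically dependent over $\mathbb Q(\nu_{\mathcal T})$. For each leaky branch, choose an integer polynomial $F$ with $F(a,\nu_{\mathcal T})=0$ and $F(\cdot,\nu_{\mathcal T})\ne0$. Accept a pair $(a,v)$ if $F(a,v)=0$ and $F(\cdot,v)\neq0$ for one of these polynomials. The true pair is accepted with probability at least $\Pr[\text{leaky}]-O(1/p)$. An independent pair is accepted with probability $O(1/p)$. Hence $\Pr[\text{leaky}]\le\delta$.

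Some branch is therefore correct and is leaky for none of the coalitions concerned. In characteristic zero, transcendence degree equals the generic rank of the Jacobian. So at a generic real point of this branch, the view maps have locally constant rank and the hidden subspaces equal $\mathbb R^n$. The proofs of the three results use only the existence of such a point. ∎

## Appendix B: Proofs of Section III

*Proof of Lemma 1.* There are countably many branches. On the event that a given branch is followed, the law of $z$ is absolutely continuous. On each connected component of the domain of the branch, an analytic function either vanishes identically or has a null zero set. Apply this to the minors of $D\nu_{\mathcal T}$, and to the difference between the output and $f$. This proves (a).

For the other parts, let $\tilde\nu=(\nu_{\mathcal T},\ell)$ and
$$h=\dim\big(H_{\mathcal T}\cap\ker D\ell\big)=\operatorname{rank}D(\tilde\nu,a)-\operatorname{rank}D\tilde\nu .$$
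By the same argument, both ranks are almost surely constant near $z$. Choose coordinates $\tilde\nu_I$ and $a_J$, with $|J|=h$, whose differentials form a basis of the row space of $D(\tilde\nu,a)$. By the constant rank theorem, on a neighborhood of $z$ we have
$$a=g(\tilde\nu_I,a_J)\tag{2}$$
for a Lipschitz map $g$. Extend $g$ to a globally Lipschitz map. Countably many such neighborhoods, which we call charts, cover almost all runs.

(b) Let $\mathcal B$ be the Borel set of pairs $(a,v)$ that satisfy (2), with $(v,\ell(a))$ in place of $\tilde\nu$, for some chart with $h<n-e$. Then
$$\Pr[(a,V_{\mathcal T})\in\mathcal B]\ge\Pr[h<n-e].$$
Now condition on $\ell(a)$ and $V'$. By conditional independence and the coarea formula, the law of $a$ is absolutely continuous with respect to $(n-e)$-dimensional Hausdorff measure. The points of this fiber with $(a,V')\in\mathcal B$ lie in countably many Lipschitz images of spaces of smaller dimension. Hence $\Pr[(a,V')\in\mathcal B]=0$, and so $\Pr[h<n-e]\le\delta$. Since $\dim\ker D\ell=n-e$, this proves (b).

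(c) Take no side information, so that $h=\dim H_{\mathcal T}$. Given $\theta>0$, choose finitely many charts that contain the run with probability at least $1-\theta$. Let $K$ be the index of the first chart containing the run, or $0$ if there is none.

Given $V_{\mathcal T}$ and $K\ne0$, equation (2) confines $a$ to a Lipschitz image of a bounded subset of $\mathbb R^h$. This image meets $O(\eta^{-h})$ grid cells, uniformly in the view. When $K=0$ there are $O(\eta^{-n})$ possible cells. Writing $\mathsf H$ for entropy, we get
$$\mathsf H([a]_\eta\mid V_{\mathcal T})\le \mathsf H(K)+\big(\mathbb E[h]+\theta n\big)\log(1/\eta)+O(1).$$
The density of $a$ is bounded, so $\mathsf H([a]_\eta)\ge n\log(1/\eta)-O(1)$. Subtract, divide by $\log(1/\eta)$, and let first $\eta$ and then $\theta$ tend to zero. ∎

*Proof of Theorem 1.* Choose linear maps $\sigma_i:H_i\to\ker D\nu_{\mathcal T_i}(z)$ such that the $a$-component of $\sigma_iu$ is $u$. For each register $y$, define a bilinear form on $H_1\times H_2$ by
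$$\beta_y(u,w)=D^2y(z)[\sigma_1u,\sigma_2w].$$
This form is zero for inputs and coins, and is unchanged by copying. If $y=\phi(y_1,\dots,y_k)$, the chain rule gives
$$\beta_y(u,w)=\sum_j\partial_j\phi\cdot\beta_{y_j}(u,w)+\sum_jDy_j[\sigma_1u]\Big(\sum_l\partial_j\partial_l\phi\cdot Dy_l[\sigma_2w]\Big).\tag{3}$$
Consider the second sum in (3). For a server in $\mathcal T_1$ it vanishes, because each $y_j$ belongs to the view of $\mathcal T_1$ and so $Dy_j[\sigma_1u]=0$. For a server in $\mathcal T_2$ it vanishes because $Dy_l[\sigma_2w]=0$. For an affine instruction it vanishes because $\phi$ has zero Hessian. For a gate, it is a sum of two products of a linear form in $u$ and a linear form in $w$.

By induction along the branch, every $\beta_y$ lies in the span of these at most $2\mu$ products. The output equals $f(a)$ near $z$, so its forms are the coordinates of $D^2f(a)[u,w]$. ∎

## Appendix C: Proofs of Section IV

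*Proof of Theorem 2.* By Lemma 1, with positive probability the output equals $f$ near $z$ and both hidden subspaces contain the kernel of the derivative of $M^TM$. Fix such a run.

Let the $N'=N-d-1\ge N/2$ columns of $P$ be an orthonormal basis of the orthogonal complement of the column space of $M$. For $U\in\mathbb R^{N'\times d}$, the direction $[PU\ \ 0]$ lies in that kernel. Moreover,
$$(A+PU)^T(A+PU)=G+U^TU,\qquad (A+PU)^Tb=c.$$
Along these directions, $c$ is constant, the first derivative of $G$ vanishes, and its second derivative is $E=U^TW+W^TU$. By Theorem 1, the second derivative of $f$ along them has rank at most $2\mu$.

(a) Take $U=[U_1\ \ 0]$ and $W=[0\ \ W_2]$, with column blocks of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. The upper right block of $E$ is $U_1^TW_2$. Therefore
$$2\mu\ge R\big\langle\lfloor d/2\rfloor,N',\lceil d/2\rceil\big\rangle\ge\tfrac1{12}R\langle d,N,d\rangle,$$
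where the last step splits the three dimensions into at most $3$, $2$ and $2$ blocks.

(b) Let $X=[x^{[1]}\ \cdots\ x^{[t]}]$. By (1), $x^{[j]}=p_j(G)c$ for a polynomial $p_j$ of degree exactly $j-1$. So $X$ has rank $t$ when $G$ is diagonal with distinct positive entries and $c$ is the all-ones vector. Since $X$ is polynomial in $M$, it has rank $t$ almost surely, and we may assume this for our run.

The iterates depend only on $(G,c)$, so their first derivatives vanish along our directions. Their second derivatives $y^{[j]}$ therefore satisfy
$$y^{[j+1]}=(I-2\xi_jG)\,y^{[j]}-2\xi_jE\,x^{[j]}.$$
Hence $EX$ is a fixed linear function of $y^{[1]},\dots,y^{[t+1]}$.

Choose $C\in\mathbb R^{(d-t)\times d}$ with orthonormal rows and $CX=0$. Substitute $U=U_1C$ and $W=W_2X^\dagger$. Then $CEX=U_1^TW_2$, so
$$2\mu\ge R\langle d-t,N',t\rangle\ge\tfrac14R\langle d,N,t\rangle.\qquad∎$$

*Proof of Proposition 1.* To share a matrix $Y$, send $Y+\sum_{j=1}^Ti^jZ_j$ to server $i$, where the $Z_j$ have fresh independent $\mathcal N(0,\sigma^2)$ entries. The product of two shares is the value at $i$ of a polynomial of degree at most $2T$, whose constant term is the product of the secrets. Any $2T+1$ responses determine this product by a fixed linear combination.

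Share $M$ to obtain $G$ and $c$. Then share $G$ once, and share each $x^{[j]}$ to obtain $Gx^{[j]}$. The update (1) is then affine, and the operation count follows.

All secrets are bounded functions of the input. For a fixed input, the shares of $T$ servers are Gaussian with bounded mean and covariance $\sigma^2\Sigma$, where $\Sigma$ is fixed and nonsingular. They are therefore within total variation distance $O(1/\sigma)$ of shares of zero. Take $\sigma$ large enough. ∎

## Appendix D: Proofs of Section V

*Proof of Lemma 2.* Work over $\mathbb C$, and let $\varrho$ be the border rank in question. Consider all pairs of subspaces, of dimensions $\dim H_1$ and $\dim H_2$, on which $U^TW+W^TU$ has border rank at most $\varrho$. Locally on the product of the two Grassmannians, the restricted tensor is a regular function of the pair. These pairs therefore form a nonempty projective variety.

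The substitution $(U,W)\mapsto(Ug,Wg)$, for $g\in GL_d$, changes the output by an invertible linear map. So the variety is invariant under $GL_d$. By Borel's theorem, it contains a pair $(H,H')$ fixed by all invertible lower triangular $g$.

Invariance under diagonal matrices means that $H$ consists of all matrices whose $j$-th column lies in a subspace $E_j\subseteq\mathbb C^N$, for each $j$. Invariance under adding later columns to earlier ones gives $E_1\supseteq\dots\supseteq E_d$. The same holds for $H'$, with subspaces $E_j'$.

Let $h=\lceil\epsilon d/2\rceil$. Then $\dim E_h+\dim E'_h\ge(1+\epsilon/2)N$, since otherwise
$$\dim H+\dim H'<2N(h-1)+(1+\epsilon/2)N(d-h+1)<(1+\epsilon)Nd .$$
The standard bilinear form on $E_h\times E_h'$ has rank at least $\dim E_h+\dim E_h'-N$, which is at least $k=\lceil\epsilon N/2\rceil$. So there are $P,P'\in\mathbb C^{N\times k}$, with columns in $E_h$ and $E_h'$ respectively, such that $P^TP'=I_k$.

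Take $U=[PU_1\ \ 0\ \ 0]$ and $W=[0\ \ P'W_2\ \ 0]$, where the first two blocks have $\lfloor\epsilon d/4\rfloor$ columns each. Both blocks lie within the first $h$ columns, so $U\in H$ and $W\in H'$. Block $(1,2)$ of $U^TW+W^TU$ is $U_1^TW_2$. Hence $\varrho\ge\varrho_\epsilon$. ∎

*Proof of Theorem 3.* The second derivative of $A^TA$ is $U^TW+W^TU$ at every point. By Lemma 1(a), Theorem 1 and Lemma 2, almost every correct run has $\dim H_1+\dim H_2<(1+\epsilon)Nd$. In every run this sum is at most $2Nd$. By Lemma 1(c),
$$\Lambda_{\mathcal T_1}+\Lambda_{\mathcal T_2}\ge2Nd-(1-p_{\rm err})(1+\epsilon)Nd-2p_{\rm err}Nd=(1-\epsilon)(1-p_{\rm err})Nd.\qquad∎$$

*Proof of Corollary 1.* Build a scheme with two servers. Server 2 generates the key, sends it to the central server, and receives nothing. Server 1 receives $\tilde M$ and returns $\tilde M^T\tilde M$. This scheme computes $M^TM$ without error at cost $\mu$.

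The view of server 2 is independent of $M$, so $\delta_2=0$ and its leakage is zero. Part (a) follows from Theorem 2. Part (b) follows from Theorem 3 applied to $M$, since $\varrho_\epsilon$ is nondecreasing in the number of columns. ∎

## Appendix E: Proofs of Section VI

*Proof of Lemma 3.* Let $Dy$ be the differential of $y$ at the given point, in the original coordinates $z=(a,\gamma)$. We first show by induction along the branch that
$$[y]_j\equiv Dy\cdot[z]_j\pmod{\mathcal P_j}.\tag{4}$$
This is immediate for inputs, coins, copies and affine combinations. For a product it follows by expanding $y'y''$. For a quotient it follows by expanding $y'=yy''$ and dividing by the nonzero value of $y''$.

If a server computes $y=\phi(y_1,\dots,y_k)$, then $y$ and all the $y_l$ belong to the view, which is held fixed. Thus $[y]_j=0$, and
$$Dy\cdot[z]_j\equiv\sum_l\partial_l\phi\cdot[y_l]_j=0.$$
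This proves (4).

For $j\ge2$, the only possibly nonzero part of $[z]_j$ is $[\gamma_J]_j$. Applying (4) to $\nu_I$ gives $(\partial\nu_I/\partial\gamma_J)[\gamma_J]_j\equiv0$. This matrix is invertible, so $[z]_j\equiv0$. By (4), $[y]_j\in\mathcal P_j$ for every $y$. ∎

*Proof of Theorem 4.* By Lemma 1, there is a run whose output equals $f$ near $z$, whose view map has locally constant rank, and whose hidden subspace is $\mathbb R^n$. The last condition says that $\partial\nu/\partial\gamma$ has the same column space as $D\nu$. Adapted coordinates therefore exist.

The terms $[y]_1$ are affine functions of the input. By Lemma 3, once all terms of degree less than $j$ are known, all terms of degree $j$ cost $(j-1)\mu$ further multiplications. Summing over $2\le j\le k$ gives $\binom k2\mu$. The Taylor terms of the output through degree $k$ add up to $f$. ∎

*Proof of Lemma 4.* The tensor $\Theta_\Phi=\Phi^3\,D^3\log|\Phi|$ is a polynomial in $\Phi$ and its derivatives of order at most three. By continuity, it has border rank at most $\varrho$ on the whole ball.

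Let $\Phi_0$ be the lowest nonzero homogeneous term of $\Phi$, of degree $j$. Then $\eta^{-j}\Phi(\eta S)\to\Phi_0(S)$ as $\eta\to0$, together with all derivatives. Hence $\Phi_0$ vanishes on matrices of rank less than $h$, and $\underline R(\Theta_{\Phi_0}(S))\le\varrho$ for all $S$. By Zariski density, both properties extend to complex matrices.

The nonzero forms of degree $j$ with these two properties, taken up to scale, form a nonempty projective variety. It is invariant under $S\mapsto LSU$ for invertible $L$ and $U$. By Borel's theorem, it contains a form $\Psi$ that is only rescaled when $L$ is lower triangular and $U$ is upper triangular.

The scaling factor is a character. It is therefore trivial on unitriangular matrices and a monomial on diagonal ones. Let $\Delta_i$ be the $i$-th leading principal minor, with $\Delta_0=1$. The LDU factorization of a generic matrix gives
$$\Psi=\Psi(I)\prod_{i=1}^l\big(\Delta_i/\Delta_{i-1}\big)^{\sigma_i}=\Psi(I)\prod_{i=1}^l\Delta_i^{\sigma_i-\sigma_{i+1}}$$
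for some integers $\sigma_i$, with $\sigma_{l+1}=0$. The $\Delta_i$ are distinct irreducible polynomials, so $\sigma_1\ge\dots\ge\sigma_l\ge0$. Since $\Psi$ vanishes at $\operatorname{diag}(I_{h-1},0)$, we have $\sigma_h>0$.

The cubic term of $\log\det(I+X)$ is $\frac13\operatorname{tr}X^3$. The cubic term of $\log\Psi(I+X)$ is therefore
$$\frac13\sum_{i,i',i''}\sigma_{\max(i,i',i'')}\,X_{ii'}X_{i'i''}X_{i''i}.$$
Take consecutive index blocks $I_1<I_2<I_3$ of size $h'$ within $\{1,\dots,h\}$. Restrict the three arguments of $D^3\log\Psi(I)$ to matrices $X,Y,Z$ supported on $I_1\times I_2$, $I_2\times I_3$ and $I_3\times I_1$. The result is $\sum\sigma_{i''}X_{ii'}Y_{i'i''}Z_{i''i}$. All these weights are nonzero, so rescaling the rows of $Z$ gives $\langle h',h',h'\rangle$. ∎

*Proof of Theorem 5.* Set the last $N-d$ rows of the input to zero, and fix a small $b\ne0$. The input is now a $d\times d$ matrix $A$ in a ball, and the task is $A^{-1}b$.

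Run the scheme symbolically over $\mathbb R(A,\gamma)$, and call the resulting branch *generic*. For almost every $A$, the actual run follows it almost surely. Its output agrees with $A^{-1}b$ on a set of positive measure, and hence identically. Call a tested register a *guard* if it is not the zero function.

Let $Z_k$ be the set of pairs $(A,\gamma)$ with $\operatorname{rank}A\le k$. It is a polynomial image of an affine space, so it is irreducible, and its points with $A$ in the ball are Zariski dense in it. Let $\mathcal O_k$ be the ring of rational functions having a denominator that does not vanish identically on $Z_k$. Its units are the elements that do not vanish identically on $Z_k$. We have $\mathcal O_0\subseteq\dots\subseteq\mathcal O_d=\mathbb R(A,\gamma)$.

*Step 1: a consequence of security.* Suppose that in an initial segment of the generic branch, all guards of the central server are units of $\mathcal O_k$. We claim that all registers of the segment lie in $\mathcal O_k$, and that the segment has adapted coordinates at a generic point of $Z_k$.

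Cut the segment just before the first test of a guard that is not a unit, if there is one. All registers up to the cut lie in $\mathcal O_k$, because all divisors so far are units. For a generic $A_0$ of rank $k$ in the ball, the run on $A_0$ almost surely follows the generic branch up to the cut. Let $\nu$ be the joint view up to that time. Every polynomial $F$ satisfies
$$F(\nu(A_0,\gamma))\equiv0\quad\Longrightarrow\quad F(\nu(A,\gamma))\equiv0.\tag{5}$$
Otherwise the event $F=0$ would have probability one on input $A_0$ and probability zero on almost every input, contrary to hypothesis 2.

A guard at the cut would be a nonzero server register that vanishes on $Z_k$, which contradicts (5). So there is no cut.

By (5), the transcendence degree of $\nu(A_0,\gamma)$ is at least that of $\nu(A,\gamma)$. Transcendence degree equals generic Jacobian rank. So for generic $\gamma_0$, the matrix $\partial\nu/\partial\gamma$ at $(A_0,\gamma_0)$ attains the maximal rank of $D\nu$. This rank is then constant nearby, which proves the claim.

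*Step 2: a phase that detects low rank.* Let $k_j$ be the least $k$ such that all central guards in the first $j$ testing phases are units of $\mathcal O_k$. Thus $k_0=0$.

We have $k_\kappa=d$. Otherwise Step 1 would put the entries of $A^{-1}b$ in $\mathcal O_{d-1}$. Then $b$ would lie in the column space of a generic singular matrix, which is false.

Choose $j$ with $h=k_j-k_{j-1}\ge d/\kappa$, and put $k=k_{j-1}$ and $k'=k+h-1$. Step 1 applies, with this $k$, to the segment preceding the $j$-th testing phase.

Let $g_L$ be the first guard of this phase that is not a unit of $\mathcal O_{k'}$. Let $g_1,\dots,g_{L-1}$ be the divisors used earlier in the phase, in order, so that $L\le\mu+1$. These divisors are units of $\mathcal O_{k'}$. Hence $g_L$ lies in $\mathcal O_{k'}$ and vanishes on $Z_{k'}$.

We now clear denominators. Put $Q_0=1$. Inductively, suppose that $Q_{i-1}\in\mathcal O_k$ and that $\mathcal O_k[Q_{i-1}^{-1}]$ contains $g_1^{-1},\dots,g_{i-1}^{-1}$. This ring then contains $g_i$, so $g_iQ_{i-1}^{\,r}\in\mathcal O_k$ for some $r\ge0$. The element $Q_i=g_iQ_{i-1}^{\,r+1}$ continues the induction. We obtain a nonzero function
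$$Q=Q_L=\prod_{i=1}^Lg_i^{n_i}\in\mathcal O_k,\qquad n_i\ge1,$$
which vanishes on $Z_{k'}$.

*Step 3: its logarithm has a cheap third derivative.* Take adapted coordinates at a generic point $(A_0,\gamma_0)$ of $Z_k$. We may assume that $Q$ is analytic there and that the leading $k\times k$ block of $A_0$ is invertible. The view does not change during a phase, so these coordinates remain adapted up to the test of $g_L$.

On a dense open subset of the chart, all guards up to $g_L$ are defined and nonzero. There the cubic Taylor term of $\log|Q|$ with respect to $A$ is
$$\sum_{i=1}^Ln_i\left(\frac{[g_i]_3}{g_i}-\frac{[g_i]_1[g_i]_2}{g_i^2}+\frac{[g_i]_1^3}{3g_i^3}\right).\tag{6}$$
By Lemma 3, the quadratic term of every register is a linear combination of the same $\mu$ products $[\alpha]_1[\beta]_1$. Every cubic term is a combination of these products with linear forms as coefficients. Thus (6) is a sum of at most $\mu$ products of three linear forms and $L$ cubes.

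A product of three linear forms is a linear combination of four cubes. So $D_A^3\log|Q|$ has rank at most $4\mu+L\le5\mu+1$ on this subset. By continuity, it has border rank at most $5\mu+1$ at every point of the chart where $Q\ne0$.

*Step 4: restriction to a Schur complement.* Near $A_0$, write uniquely $A=A_1+\operatorname{diag}(0_k,S)$, where $A_1$ has rank $k$ and $S$ is the $(d-k)\times(d-k)$ Schur complement. Then $\operatorname{rank}A=k+\operatorname{rank}S$.

Since $Q\not\equiv0$, we can fix $A_1$, $\nu_I$ and $\gamma_{J^c}$ so that the resulting function $\Phi(S)=Q$ is analytic and not identically zero on a ball around $S=0$. It vanishes whenever $\operatorname{rank}S<h$. The map $S\mapsto A$ is affine, so the bound of Step 3 passes to $\Phi$. Lemma 4 now gives $5\mu+1\ge\underline R\langle d',d',d'\rangle$, because $\lfloor h/3\rfloor\ge d'$. ∎
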